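# Estimation of divergence functionals from two samples that need not be independent

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the estimation of an $f$-divergence when each of two samples is i.i.d. but their dependence on each other is unknown. For a likelihood ratio of smoothness $\alpha$ in $d$ dimensions, the minimax rate for the KL divergence is $n^{-1/2}+n^{-2\alpha/(2\alpha+d)}$, and a variational $M$-estimator attains it. The parametric rate therefore requires $\alpha\ge d/2$, in place of the classical $d/4$. This remains true if both densities are smooth and the data are i.i.d. pairs whose matching has been lost. We also obtain the rates for nonsmooth divergences and for two-sample testing, extend the result to general convex classes, and determine how the rate depends on the mutual information between the samples.**

## I. Introduction

Suppose that $X_1,\dots,X_n$ are i.i.d. from $\mathbb P$ and that $Y_1,\dots,Y_n$ are i.i.d. from $\mathbb Q$. We wish to estimate $D_f(\mathbb P,\mathbb Q)=\int f(g_0)\,d\mathbb Q$, where $f$ is convex and $g_0=d\mathbb P/d\mathbb Q$. The Kullback-Leibler (KL) divergence $D_K$ corresponds to $f(t)=t\log t$. Nguyen, Wainwright and Jordan [18] estimate $D_f$ and $g_0$ together by maximizing an empirical variational bound. Their theory covers ratios of smoothness $\alpha>d/2$.

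Their assumptions do not include independence of the two samples, and their argument does not need it, since the two empirical processes can be bounded one at a time. This is a useful property. Two anonymous surveys may reach the same respondents, and two databases may share records. However, the estimator is only of first order, and higher-order corrections usually lower the threshold for the parametric rate from $d/2$ to $d/4$. We ask whether any improvement is possible without assuming independence.

We show that none is possible. Put $\epsilon_n=n^{-\alpha/(2\alpha+d)}$, and let $\omega_f$ be the second modulus of smoothness of $f$. Under unknown dependence the minimax rate for $D_f$ is
$$n^{-1/2}+\omega_f(\epsilon_n)$$
for every $\alpha>0$ (Theorem 6). For the KL divergence the second term is $n^{-2\alpha/(2\alpha+d)}$. This expression appears in [18] for $\alpha>d/2$, where it is dominated by $n^{-1/2}$. It turns out to be the exact rate on the other side of that threshold.

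The effect is not tied to smoothness classes. Over a general convex class, the divergence is as hard to estimate as the ratio in squared Hellinger loss, up to the term $n^{-1/2}$ and at most a logarithmic factor (Theorem 7). We also find how much dependence can be tolerated. For $d/4<\alpha<d/2$, the parametric rate survives exactly when the mutual information between the samples is $O(n^{1-d/(4\alpha)})$ (Theorem 8).

The mechanism is as follows. A difference between $\mathbb P$ and $\mathbb Q$ pushes the two counts in a small cell apart, while shared observations pull them together. The bivariate Poisson law satisfies a differential equation that lets us cancel these effects exactly, for all moments at once.

The threshold $d/4$ goes back to work on functionals of one density [6], [7]. Krishnamurthy et al. [14] obtained it for divergences between two smooth densities; see also [5]. With smoothness imposed only on the ratio, the parametric rate is established for $\alpha>d/2$ in [19], which leaves $\alpha\le d/2$ open, and recently by Holzmann and Meister [12]. On finite alphabets, polynomial approximation gains a logarithmic factor over the plug-in estimator [9], [11]. The improvements in [9], [11], [14] use independent samples. Balakrishnan et al. [3] prove optimality of first-order estimators in a different sense, by withholding the function class from the statistician. Here the class is known.

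Another line of work concerns paired data whose matching is lost, known as broken samples [2], [10], [13]. Its aim is to infer the dependence, which for us is a nuisance. We borrow a second-moment calculation from it. Our lower bound uses two priors with matching moments, as in [15]. It is related in spirit to Baraud's observation that an unknown noise level obstructs the estimation of a distance in Gaussian regression [4].

Section II sets up the problem and analyzes an $M$-estimator. Section III proves the lower bound and derives the rates. Section IV gives a further consequence and the questions left open.

## II. Problem formulation and an $M$-estimator

### A. Dependent samples and minimax risk

Fix a convex $f:(0,\infty)\to\mathbb R$ and an interval $K=[K_1,K_2]$ with $0<K_1<1<K_2$. A *model* $\mathcal M$ is a set of pairs $(\mathbb P,\mathbb Q)$ on a Borel set $\mathcal X\subset\mathbb R^d$ whose ratios $g_0$ take values in $K$. A *coupling* is any joint law of $(X^n,Y^n)$ with marginals $\mathbb P^n$ and $\mathbb Q^n$.

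For $1\le J\le\infty$, let $R_n(\mathcal M,J)$ be the infimum of all $r$ for which some estimator satisfies
$$\Pr\big(|\hat D-D_f(\mathbb P,\mathbb Q)|>r\big)\le1/4$$
for every pair in $\mathcal M$ and every coupling with mutual information $I(X^n;Y^n)\le J$. We write $R_n(\mathcal M)=R_n(\mathcal M,\infty)$. For the ratio we use the loss $h^2_{\mathbb Q}(g,g_0)=\frac12\int(g^{1/2}-g_0^{1/2})^2d\mathbb Q$.

A *broken sample* is the coupling obtained by drawing $n$ i.i.d. pairs and permuting their second coordinates uniformly at random. All our lower bounds use only couplings of this kind. The permutation is essential: if the matching were known, we could obtain independent samples by taking the $X$'s and $Y$'s from different pairs.

Define
$$\Delta f(t,h)=f(t+h)-2f(t)+f(t-h),\qquad \omega_f(h)=\sup_{t\in K}\Delta f(t,h).$$
Both are nonnegative and nondecreasing in $h$. Constants $c,C>0$ may depend on $f$, $K$ and the fixed parameters of a model. Throughout, $n$ is sufficiently large.

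### B. An $M$-estimator on a net

A finite set $\mathcal N$ of $K$-valued functions is an *$\epsilon$-net* for $\mathcal M$ if, for every pair in $\mathcal M$, some $g\in\mathcal N$ has $\|g-g_0\|_{L_2(\mathbb Q)}\le\epsilon$. For $\epsilon\le K_1/2$, put
$$f_\epsilon(t)=\epsilon^{-2}\int f(t+u)(\epsilon-|u|)_+\,du,\qquad \kappa=\omega_f(\epsilon)/\epsilon^2 .$$
On $K$ we have $0\le f_\epsilon-f\le\omega_f(\epsilon)$ and $0\le f_\epsilon''=\Delta f(\cdot,\epsilon)/\epsilon^2\le\kappa$. The objective of [18] for $f_\epsilon$ is
$$V_n(g)=\int f_\epsilon'(g)\,d\mathbb P_n-\int\ell(g)\,d\mathbb Q_n,\qquad \ell(t)=tf_\epsilon'(t)-f_\epsilon(t),$$
where $\mathbb P_n,\mathbb Q_n$ are the empirical measures. Let $\hat g$ maximize $V_n$ over $\mathcal N$, and set $\hat D=V_n(\hat g)$. The analysis is a standard sieve argument (cf. [23]), which we include to show that it uses only the marginals.

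**Theorem 1.** *Let $\mathcal N$ be an $\epsilon$-net with $\log|\mathcal N|\le H$, where $H\ge1$. For every pair in $\mathcal M$ and every coupling, with probability at least $3/4$,*
$$|\hat D-D_f|\le C\Big\{n^{-1/2}+\omega_f(\epsilon)\Big(1+\frac H{n\epsilon^2}\Big)\Big\}.$$
*If $f(t)=(t-1)^2$, then $n^{-1/2}$ may be replaced by $(D_f/n)^{1/2}$, and on the same event $h^2_{\mathbb Q}(\hat g,g_0)\le C(\epsilon^2+H/n)$.*

*Proof:* Let $B(g)=\int\{f_\epsilon(g_0)-f_\epsilon(g)-f'_\epsilon(g)(g_0-g)\}\,d\mathbb Q$. Then $\mathbb EV_n(g)=D_{f_\epsilon}-B(g)$ and $\min_{\mathcal N}B\le\kappa\epsilon^2/2$. From $0\le f''_\epsilon\le\kappa$ and $\ell'(t)=tf''_\epsilon(t)$ we get
$$\int(f'_\epsilon(g)-f'_\epsilon(g_0))^2d\mathbb Q\le2\kappa B(g),\qquad|\ell(g)-\ell(g_0)|\le K_2|f'_\epsilon(g)-f'_\epsilon(g_0)|\le C\kappa .$$
Apply Bernstein's inequality to each sample separately, and take a union bound over the two samples and over $\mathcal N$. With probability at least $7/8$,
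$$|V_n(g)-V_n(g_0)+B(g)|\le B(g)/2+C\kappa H/n\quad\text{for all }g\in\mathcal N.$$
On this event, both $|\hat D-V_n(g_0)|$ and $B(\hat g)$ are at most $C\kappa(\epsilon^2+H/n)$.

The difference $V_n(g_0)-D_{f_\epsilon}$ is a sum of two centered sample means, each of variance at most $C/n$. Chebyshev's inequality gives the first claim. For $f(t)=(t-1)^2$ these variances are at most $CD_f/n$, and $B(g)=\|g-g_0\|^2_{L_2(\mathbb Q)}\ge c\,h^2_{\mathbb Q}(g,g_0)$. ∎

## III. Lower bounds and convergence rates

### A. Three basic lemmas

For $0\le e\le\min(a,b)$, let $\mathrm{BP}(a,b,e)$ be the law of $(N_0+N_1,N_0+N_2)$, where $N_0,N_1,N_2$ are independent Poisson variables with means $e$, $a-e$ and $b-e$. We use the parametrization
$$a=\lambda(1+\delta u),\qquad b=\lambda(1+\delta v),\qquad e=\lambda^2\delta^2w,\tag{1}$$
with $(u,v,w)\in[-1,1]^2\times[0,2]$. It is admissible when $\delta\le1/10$ and $\lambda\delta^2\le1/20$. Define
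$$z=1-2|u-v|-\tfrac12(u+v)^2-(w-1)^2,\qquad\varphi=z_+^3 .$$
The support of $\varphi$ lies in $[-1,1]^2\times[0,2]$.

**Lemma 2.** *There are probability measures $\pi_0,\pi_1$ on the support of $\varphi$, and a number $Z>0$, with the following properties.*

*(i) Under $\pi_0$ we have $u=v$, whereas $\pi_1$ has a Lebesgue density. Under both, $u$ and $v$ have mean zero.*

*(ii) For every smooth $G$,*
$$\mathbb E_{\pi_1}G-\mathbb E_{\pi_0}G=Z^{-1}\int\varphi\,(\partial_wG-\partial_u\partial_vG).\tag{2}$$

*(iii) For all admissible $\lambda,\delta$, the mixtures of $\mathrm{BP}(a,b,e)$ under $\pi_0$ and $\pi_1$ are equal.*

*Proof:* In the sense of distributions, with $\delta_0$ the Dirac mass,
$$(\partial_u\partial_v+\partial_w)\varphi=12z_+^2\,\delta_0(u-v)-\big\{6z_+\big(4-(u+v)^2\big)+3z_+^2(2w-1)\big\}.$$
Where $z>0$ we have $(u+v)^2\le2$, $w\ge0$ and $z\le1$. The expression in braces is therefore at least $9z_+$. The left side has total mass zero, so it equals $Z(\pi_0-\pi_1)$, where $\pi_0$ and $\pi_1$ are the two terms on the right after normalization. Both are invariant under $(u,v)\mapsto(-u,-v)$, which gives (i). Integration by parts gives (ii).

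If $(A,A')\sim\mathrm{BP}(a,b,e)$, then $\mathbb E(1+x)^A(1+y)^{A'}=\exp(ax+by+exy)$. Under (1), this function satisfies $\partial_wG=\partial_u\partial_vG$. By (2), the two mixtures have the same generating function. ∎

The next lemma produces Poisson counts from a sample of fixed size. The usual device of discarding surplus pairs is unavailable, because the matching is hidden.

**Lemma 3.** *Let $(\Lambda_i)$ be finitely many nonnegative numbers with sum $|\Lambda|$, and let $S\sim\mathrm{Gamma}(n+1,1)$. Given $S>|\Lambda|$, perform $n$ independent trials in which outcome $i$ has probability $\Lambda_i/S$ and a blank outcome has the remaining probability. Otherwise let all trials be blank. The law of the nonblank counts is within total variation $\Pr(S\le|\Lambda|)$ of $\bigotimes_i\mathrm{Poisson}(\Lambda_i)$.*

*Proof:* For counts $(N_i)$ with sum $|N|\le n$, the probability of these counts together with $S>|\Lambda|$ is
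$$\int_{|\Lambda|}^\infty\frac{s^ne^{-s}}{n!}\,\frac{n!\,(s-|\Lambda|)^{n-|N|}}{(n-|N|)!\,s^n}\prod_i\frac{\Lambda_i^{N_i}}{N_i!}\,ds=e^{-|\Lambda|}\prod_i\frac{\Lambda_i^{N_i}}{N_i!}.$$
The two laws thus share a component of mass $\Pr(S>|\Lambda|)$. ∎

The third lemma is the second-moment bound for broken samples (cf. [2], [13]).

**Lemma 4.** *Suppose that a pair of finitely valued variables has nontrivial canonical correlations $1>\sigma_1\ge\sigma_2\ge\cdots$. The two lists of the corresponding broken sample have mutual information at most $-\sum_i\log(1-\sigma_i^2)$.*

*Proof:* The mutual information equals that between the two count vectors. It is at most $\log(1+\chi^2)$, where $1+\chi^2$ is the squared Hilbert-Schmidt norm of the conditional expectation operator between the count vectors. This operator is the $n$th symmetric tensor power of the operator for one pair. Its singular values are $\prod_i\sigma_i^{m_i}$ with $\sum_im_i\le n$. Hence $1+\chi^2\le\prod_i(1-\sigma_i^2)^{-1}$. ∎

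### B. A general lower bound

Put $\tau=K_1/20$. Let $\mu$ be a probability measure and $g_*$ a $K$-valued probability density with respect to $\mu$. Let $\psi_1,\dots,\psi_k$ have disjoint supports, with $0\le\psi_j\le\tau$ and a common integral $\int\psi_j\,d\mu=\theta/k>0$. Write $\Psi=\sum_j\psi_j$, and note that $\theta\le\tau<1/20$.

We say that $\mathcal M$ *contains a $(k,\delta)$-cube* if, for some such choice, it contains every pair of probability densities with respect to $\mu$ of the form
$$p=(1+s_0)g_*+\sum_{j=1}^ks_j\psi_j,\qquad q=1+t_0+\sum_{j=1}^kt_j\psi_j,\tag{3}$$
where $|s_j|,|t_j|\le2\delta$ for $0\le j\le k$.

**Theorem 5.** *Suppose that $\mathcal M$ contains a $(k,\delta)$-cube with $\delta\le1/10$ and $n\delta^2\le\min(k,\sqrt{kJ})$. Then*
$$R_n(\mathcal M,J)\ge c\int\Delta f(g_*,\delta\Psi/16)\,d\mu-Cn^{-1/2},$$
*where $c$ and $C$ depend only on $f$ and $K$.*

*Proof:* Since $f$ is locally Lipschitz, the integral is at most $C\delta$. We may therefore assume that $\delta\sqrt n$ exceeds a large constant.

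*Construction.* Under hypothesis $i\in\{0,1\}$, draw $(u_j,v_j,w_j)$, $1\le j\le k$, independently from $\pi_i$. Define $(a_j,b_j,e_j)$ by (1) with $\lambda=n\theta/k$, which is admissible. Independently draw $S\sim\mathrm{Gamma}(n+1,1)$. Define a law $\Pi$ on pairs of labels in $\{0,\dots,k\}$ by
$$\Pi_{jj}=e_j/S,\qquad\Pi_{j0}=(a_j-e_j)/S,\qquad\Pi_{0j}=(b_j-e_j)/S\qquad(1\le j\le k).$$
The remaining mass goes to $(0,0)$, which is the blank outcome of Lemma 3. Here $|\Lambda|\le n/4$.

Draw $n$ pairs from $\Pi$, and replace the labels independently by points of $\mathcal X$ as follows.

- A label $j\ge1$ becomes a draw from the density $k\psi_j/\theta$.
- A label $0$ in the first coordinate becomes a draw from $(g_*-\Psi)/(1-\theta)$.
- A label $0$ in the second coordinate becomes a draw from $(1-\Psi)/(1-\theta)$.

Finally, permute the second coordinates. Given the parameters, the result is a broken sample.

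The data are generated from the two vectors of label counts by a kernel that does not depend on the parameters. By Lemmas 2(iii) and 3, the laws of the data under the two hypotheses are within total variation $2\Pr(S\le n/4)=o(1)$.

*Membership in the model.* Write $\bar u=k^{-1}\sum_ju_j$, and define $\bar v$ likewise. The marginal densities have the form (3), with
$$1+s_0=\frac{1-(n/S)\theta(1+\delta\bar u)}{1-\theta},\qquad s_j=\frac nS(1+\delta u_j)-(1+s_0).$$
The same formulas with $v$ in place of $u$ give $t_0$ and $t_j$. Put $\Phi(p,q)=qf(p/q)$ and
$$\tilde D=\int\Phi\Big(g_*+\delta\sum_ju_j\psi_j,\ 1+\delta\sum_jv_j\psi_j\Big)\,d\mu .$$
Up to a constant, $\tilde D$ is a sum of $k$ independent terms, each with range $O(\delta/k)$. Since $\delta^2/k\le1/n$, Chebyshev's inequality gives, under hypothesis $i$, an event $E_i$ of probability at least $0.95$ on which
$$|n/S-1|+\delta|\bar u|+\delta|\bar v|+|\tilde D-\mathbb E_i\tilde D|\le Cn^{-1/2}.$$
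On $E_i$, the numbers $s_0$, $t_0$, $s_j-\delta u_j$ and $t_j-\delta v_j$ are all $O(n^{-1/2})$. Hence $(\mathbb P,\mathbb Q)\in\mathcal M$, and
$$|D_f(\mathbb P,\mathbb Q)-\mathbb E_i\tilde D|\le Cn^{-1/2}.\tag{4}$$

*Mutual information.* Fix parameters in $E_i$. Each label is nonzero with probability at most $1/10$, and $\varrho:=\max_je_j/\sqrt{a_jb_j}\le n\delta^2/(9k)$.

Let $U$ and $V$ be functions of the first and second label, shifted so that they vanish at $0$. Their variances are at least $0.9\|U\|_2^2$ and $0.9\|V\|_2^2$, and
$$\mathrm{Cov}(U,V)=\sum_{j\ge1}\Pi_{jj}U(j)V(j)-\mathbb EU\,\mathbb EV .$$
The first form is bounded by $\varrho\|U\|_2\|V\|_2$. The second has rank one and is bounded by $0.1\|U\|_2\|V\|_2$. Thus $\sigma_1\le1/2$, and $\sigma_l\le n\delta^2/(8k)$ for $2\le l\le k$. Lemma 4 and data processing give
$$I(X^n;Y^n)\le2\sum_l\sigma_l^2\le\frac12+\frac{n^2\delta^4}{32k}\le J.$$

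*Separation.* Suppose first that $f$ is smooth. Fix $x$ with $\eta:=\delta\Psi(x)>0$. Let $G(u,v)=\Phi(p,q)$, where $p=g_*(x)+\eta u$ and $q=1+\eta v$. Then
$$-\partial_u\partial_vG=\eta^2pq^{-2}f''(p/q)\ge0 .$$
The function $\varphi$ is bounded away from zero on the box $|u|\le1/8$, $|v|\le1/(32K_2)$, $|w-1|\le1/2$. For each such $v$, as $u$ varies, $t=p/q$ covers the interval $|t-g_*(x)|\le\eta/16$. Restrict (2) to this box and change variables from $u$ to $t$. This gives
$$\mathbb E_{\pi_1}G-\mathbb E_{\pi_0}G\ge c\,\eta\int_{|t-g_*(x)|\le\eta/16}f''(t)\,dt\ge c\,\Delta f(g_*(x),\eta/16),$$
where $c$ depends only on $K$. By mollification, the inequality between the outer terms holds for every convex $f$. Integrating over $x$, we obtain
$$\mathbb E_1\tilde D-\mathbb E_0\tilde D\ge c\int\Delta f(g_*,\delta\Psi/16)\,d\mu .\tag{5}$$

Suppose that an estimator achieved an accuracy $r$ with $r+Cn^{-1/2}$ less than half the left side of (5). By (4), it would give a test between the hypotheses with both error probabilities at most $0.25+0.05$. This contradicts the total variation bound. ∎

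We also need the usual two-point bound [22]. Suppose that $\mathcal M$ contains a fixed segment $\{((1-s)\mathbb Q+s\mathbb P,\mathbb Q):0\le s\le1\}$ with $D_f(\mathbb P,\mathbb Q)>f(1)$. Divide it into $\lceil C\sqrt n\rceil$ equal parts. With independent samples, adjacent endpoints give laws within total variation $1/4$. For some adjacent endpoints the divergences differ by at least $cn^{-1/2}$. Therefore
$$R_n(\mathcal M,J)\ge cn^{-1/2}.\tag{6}$$
When (6) holds, a weighted average with Theorem 5 replaces $-Cn^{-1/2}$ in that theorem by $+cn^{-1/2}$.

### C. Convergence rates for smooth likelihood ratios

Let $\mathcal X=[0,1]^d$, and let $\|\cdot\|_{C^\alpha}$ be the Hölder norm. Write $p_0,q_0$ for Lebesgue densities. We consider four models, with a radius $M$ larger than a constant depending on $d$, $\alpha$ and $K$.

- $\mathcal M_1$: $\|g_0\|_{C^\alpha}\le M$, and $\mathbb Q$ is arbitrary.
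- $\mathcal M_2$: the pairs in $\mathcal M_1$ with $1/2\le q_0\le2$.
- $\mathcal M_3$: the pairs in $\mathcal M_2$ with $\|p_0\|_{C^\alpha},\|q_0\|_{C^\alpha}\le M$.
- $\mathcal M_4$, for integer $\alpha$: $g_0$ lies in the Sobolev class $W_2^\alpha$ of radius $M$ used in [18], and $q_0\le2$.

**Theorem 6.** *Let $\alpha>0$ and $\epsilon_n=n^{-\alpha/(2\alpha+d)}$, and let $\mathcal M$ be any of these models.*

*(a) If $f$ is not affine on $K$ and is $C^2$ near $K_1$ and $K_2$, then*
$$R_n(\mathcal M)\asymp n^{-1/2}+\omega_f(\epsilon_n).$$

*(b) Consider testing $\mathbb P=\mathbb Q$ against $D_K(\mathbb P,\mathbb Q)\ge r$ within $\mathcal M$, with both error probabilities at most $1/4$ under every coupling. This is possible for $r\ge C\epsilon_n^2$ and impossible for $r\le c\epsilon_n^2$.*

*Proof: Upper bounds.* The Hölder ball has entropy $O(\epsilon^{-d/\alpha})$ in the supremum norm [24, Theorem 2.7.1]. The bounded Sobolev class has entropy of the same order in $L_2$ [8]. Each model thus has an $\epsilon_n$-net with $H\le Cn\epsilon_n^2$, and Theorem 1 gives the upper bound in (a).

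For $f(t)=(t-1)^2$, Theorem 1 gives $|\hat D-D_f|\le D_f/2+C\epsilon_n^2$. Since $D_f\ge D_K$, thresholding $\hat D$ gives the test in (b).

*Cubes.* Let $\mu$ be Lebesgue measure. Fix a smooth function $\zeta\le1$ of mean zero that equals $1$ on a small subcube. Choose its negative part so small that $g_t=1+(t-1)\zeta$ takes values in $(K_1,K_2)$ whenever $t$ does.

Let $t$ lie in a compact interval $K'\subset(K_1,K_2)$, and take $g_*=g_t$. Divide the subcube into $k$ equal cubes. In each, let $\psi_j$ be a rescaled copy of a fixed smooth bump of height $\tau$ with a flat top.

If $\delta\le ck^{-\alpha/d}$, then $p-g_*$ and $q-1$ in (3) have $C^\alpha$ norm $O(c)$, and so does $p/q-g_*$. For small $c$, all four models therefore contain this cube. On a set of measure bounded away from zero we have $\Psi=\tau$ and $g_*=t$. Theorem 5 now gives
$$R_n(\mathcal M,J)\ge c\sup_{t\in K'}\Delta f(t,\tau\delta/16)-Cn^{-1/2}\tag{7}$$
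whenever $\delta\le ck^{-\alpha/d}$ and $n\delta^2\le\min(k,\sqrt{kJ})$. For $J=\infty$, we take $k\asymp n^{d/(2\alpha+d)}$ and $\delta=c\epsilon_n$.

*Lower bound in (a).* Choose $K'$ so that $f$ is not affine on $K'$ and is $C^2$ near the closure of $K\setminus K'$. Integrating over $t$ shows that $\sup_{K'}\Delta f(\cdot,h)\ge ch^2$ for small $h$. For a fixed integer $N$, the identity
$$\Delta f(t,Nh)=\sum_{|i|<N}(N-|i|)\,\Delta f(t+ih,h)$$
then gives $\omega_f(Nh)\le C\sup_{K'}\Delta f(\cdot,h)$, because the terms centered outside $K'$ are $O(h^2)$. Thus the supremum in (7) is at least $c\,\omega_f(\epsilon_n)$.

For some $t$, the function $f$ is not affine on the range of $g_t$. Then $\int f(g_t)\,d\mu>f(1)$, so (6) applies and (a) follows.

*Lower bound in (b).* Use the construction of Theorem 5 with $g_*=1$ and the same $k,\delta$. Under hypothesis $0$ we have $u_j=v_j$ for all $j$, so $\mathbb P=\mathbb Q$. On $E_1$,
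$$p-q=\delta\sum_j(u_j-v_j)\psi_j+O(n^{-1/2}).$$
Since $k\to\infty$ and $\delta\sqrt n\to\infty$, the law of large numbers gives $\|p-q\|_1\ge c\delta$ on $E_1$, outside an event of probability $o(1)$. Pinsker's inequality then gives $D_K\ge c\epsilon_n^2$. The two laws of the data are within total variation $o(1)$, so no such test exists. ∎

**Remarks:** For the KL, $\chi^2$ and squared Hellinger divergences, the rate is $n^{-1/2}+n^{-2\alpha/(2\alpha+d)}$. For $f(t)=|t-1|^s$ with $1\le s\le2$, it is $n^{-1/2}+n^{-s\alpha/(2\alpha+d)}$. Part (b) shows that dependence has a cost at every smoothness. With independent samples from smooth densities, the squared separation rate is $n^{-4\alpha/(4\alpha+d)}$ [1].

### D. Convergence rates for general convex classes

Let $\mathcal G$ be a convex class of $K$-valued Borel functions. Assume that it contains a nonconstant function and the constants $1\pm a_0$, for some $a_0>0$.

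The fat-shattering dimension $\mathrm{fat}(\epsilon)$ is the supremum of those $k$ for which there are points $x_1,\dots,x_k$ and levels $y_1,\dots,y_k$ with the following property. For every $\xi\in\{\pm1\}^k$, some $g\in\mathcal G$ satisfies $\xi_j(g(x_j)-y_j)\ge\epsilon$ for all $j$. Put
$$\rho_n=\sup_{\epsilon>0}\min\{\epsilon^2,\mathrm{fat}(\epsilon)/n\}.$$

For a known probability measure $\mu$, let $\mathcal M(\mu)$ consist of the pairs with $g_0\in\mathcal G$ and $\mathbb Q\le2\mu$. Set $\bar R_n=\sup_\mu R_n(\mathcal M(\mu))$. Define $\bar r_n$ in the same way for the estimation of $g_0$ under the loss $h^2_{\mathbb Q}$.

**Theorem 7.** *If $f$ is $C^2$ with $f''>0$, then*
$$c\rho_n\le\bar r_n\le C\rho_n\log n,\qquad c(n^{-1/2}+\rho_n)\le\bar R_n\le C(n^{-1/2}+\rho_n\log n).$$
*If $\mathrm{fat}(\epsilon)\asymp\epsilon^{-\gamma}$ as $\epsilon\to0$, for some $\gamma>0$, then $\bar r_n\asymp n^{-2/(2+\gamma)}$ and $\bar R_n\asymp n^{-1/2}+\bar r_n$.*

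*Proof:* For every $\mu$, the $L_2(\mu)$ entropy of $\mathcal G$ at scale $\epsilon$ is at most $C\,\mathrm{fat}(c\epsilon)\log(C/\epsilon)$ [16]. If $\mathrm{fat}(\epsilon)=O(\epsilon^{-\gamma})$, the entropy is $O(\epsilon^{-\gamma})$, uniformly in $\mu$ [21].

Take $\epsilon=C\sqrt{\rho_n}$ with $C$ large, so that $\mathrm{fat}(c\epsilon)\le n\rho_n$. Since $\mathrm{fat}(a_0)\ge1$, we have $\rho_n\ge1/n$. Theorem 1 now gives all the upper bounds. If $\epsilon>K_1/2$, they are trivial.

For the lower bounds, choose $\epsilon$ and a shattered set of size $k$ with $\min(\epsilon^2,k/n)\ge\rho_n/2$. The restrictions of $\mathcal G$ to this set contain $y+[-\epsilon,\epsilon]^k$. Indeed, every closed orthant based at a point of this cube contains one of the $2^k$ shattering functions, so no hyperplane strictly separates the point from their convex hull.

Let $\bar y$ be the average of the levels, and put $b_0=a_0/(a_0+K_2)$. For $g\in\mathcal G$, the function $1+b_0(g-\bar y)$ is a convex combination of $g$ and a constant in $[1-a_0,1+a_0]$. The restrictions therefore contain the cube of half-width $b_0\epsilon$ around $g_*=1+b_0(y-\bar y)$.

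Take $\mu$ uniform on the shattered set and $\psi_j=\tau1_{\{x_j\}}$. Then $\mathcal M(\mu)$ contains a $(k,\delta)$-cube with $\delta^2=c\rho_n$. Theorem 5 gives
$$\bar R_n\ge c\rho_n-Cn^{-1/2},\tag{8}$$
with constants depending only on $f$, $K$ and $a_0$. Applying the same centering to a nonconstant $g$, on two points where it differs, supplies the segment needed for (6).

For the ratio, take $\mathbb Q=\mu$ and the densities $g_*+\delta\sum_{j\le k/2}\xi_j(\psi_{2j}-\psi_{2j-1})$. If $k$ exceeds a constant, the Varshamov-Gilbert bound gives $e^{ck}$ of them at mutual squared Hellinger distance at least $c\delta^2$. Their $n$-sample KL divergences are at most $Cn\delta^2$. With the constant in $\delta^2=c\rho_n$ small, Fano's inequality [22] gives $\bar r_n\ge c\rho_n$. For bounded $k$ we have $\rho_n\le C/n$, and two points at distance $cn^{-1/2}$ on the above segment suffice. ∎

### E. Convergence rates under limited dependence

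**Theorem 8.** *Let $f$ be infinitely differentiable with $f''>0$, and let $\mathcal M$ be $\mathcal M_2$ or $\mathcal M_3$. Fix $\beta\ge0$ with $\beta>1-4\alpha/d$. Uniformly over $n^\beta\le J\le\infty$,*
$$R_n(\mathcal M,J)\asymp n^{-1/2}+\min\Big\{n^{-2\alpha/(2\alpha+d)},\ (J/n^2)^{2\alpha/(4\alpha+d)}\Big\}.$$
*In particular, this holds for all $J\ge1$ when $\alpha>d/4$.*

*Proof:* The two terms in the minimum agree at $J_*=n^{d/(2\alpha+d)}$. For $J\ge J_*$ the proof of Theorem 6 applies unchanged. For $J\le J_*$, choose a $d$th power $k\asymp(n^2/J)^{d/(4\alpha+d)}$. Then
$$k\ge cJ_*,\qquad k\le Cn^{1-c},\qquad k^{-2\alpha/d}\asymp\sqrt{kJ}/n\asymp(J/n^2)^{2\alpha/(4\alpha+d)}.$$
The lower bound follows from (6) and (7) with $\delta=ck^{-\alpha/d}$.

For the upper bound we combine projection, as in [20], with bias extrapolation, as in [17].

*Reduction to local moments.* Divide $\mathcal X$ into $k$ cubes $A_j$, with side $h=k^{-1/d}$ and centers $x_j$. Let $r=\lceil\alpha\rceil$. Let $m_j$ be the vector of integrals, under $\mathbb P$ and under $\mathbb Q$, of the functions $k1_{A_j}(x)((x-x_j)/h)^\nu$, over multi-indices $|\nu|\le2r^2$.

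Let $\bar g_j$ be the $L_2(\mathbb Q|_{A_j})$ projection of $g_0$ onto polynomials of degree at most $r$. Since $1/2\le q_0\le2$, the rescaled Gram matrices have eigenvalues bounded above and away from zero. Hence the coefficients of $\bar g_j$ are smooth functions of $m_j$, and $|g_0-\bar g_j|\le Ch^\alpha$ on $A_j$. It follows that
$$f(g_0)-f(\bar g_j)=f'(g_0)(g_0-\bar g_j)+O(h^{2\alpha}).$$
On $A_j$, the function $f'(g_0)$ is within $Ch^\alpha$ of a polynomial of degree at most $r$, and this polynomial is orthogonal to $g_0-\bar g_j$. The right side therefore integrates to $O(h^{2\alpha}/k)$ over $A_j$.

Next, in $f(\bar g_j)$, replace $f$ by its Taylor polynomial of order $2r$ at $\bar g_j(x_j)$. The error is $O(h^{(2r+1)\min(\alpha,1)})=O(h^{2\alpha})$. The result is a polynomial in $x$ of degree at most $2r^2$, whose integral is determined by $m_j$. Thus
$$D_f=\frac1k\sum_jF(m_j)+O(k^{-2\alpha/d})\tag{9}$$
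for a fixed function $F$, smooth near a fixed compact set containing all the $m_j$. After multiplication by a cutoff, $F$ is smooth and compactly supported.

*The estimator.* Let $\hat m_j(N)$ be the empirical version of $m_j$ based on the first $N$ points of each sample. Fix an integer $L$ such that $(k/n)^{L/2}=O(n^{-1/2})$. Put $N_l=l\lfloor n/L\rfloor$ for $1\le l\le L$. Choose weights with $\sum_lW_l=1$ and $\sum_lW_ll^{-i}=0$ for $1\le i<L$. Define
$$\hat D=\sum_{l=1}^LW_l\,\frac1k\sum_jF(\hat m_j(N_l)).$$
Writing $U_j=\hat m_j(N)-m_j$, we expand
$$F(\hat m_j(N))=F(m_j)+\nabla F(m_j)\cdot U_j+T_j,\qquad|T_j|\le C\min(|U_j|^2,|U_j|).$$
The average over $j$ of the linear terms is a sum of two centered sample means of bounded functions. It is $O(n^{-1/2})$ in $L_2$ under every coupling. It remains to control $T(N)=k^{-1}\sum_jT_j$ for $N=N_1,\dots,N_L$.

*The remainder under independence.* Take the samples to be independent. Replace their sizes by independent Poisson variables of mean $N$, still normalizing by $N$. The $U_j$ are then independent, and Bernstein's inequality gives
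$$\Pr\big(|U_j|>C(\sqrt{xk/N}+xk/N)\big)\le Ce^{-x}.$$
Each $T_j$ is therefore subexponential with scale $Ck/N$, and $\mathbb E|U_j|^L\le C(k/N)^{L/2}$.

Let $b(N)$ be the mean of $T(N)$ in this Poisson model. A cumulant of $U_j$ of order $i\ge2$ is $N^{1-i}$ times a quantity free of $N$. By Taylor expansion to order $L-1$, $b(N)$ is a polynomial in $1/N$ of degree less than $L$ with no constant term, plus $O((k/N)^{L/2})$. Hence
$$\sum_lW_l\,b(N_l)=O(n^{-1/2}).\tag{10}$$

Both Poisson sizes equal $N$ with probability at least $c/N$. Apply Bernstein's inequality to the $T_j$ and condition on this event. For independent samples of fixed size, we obtain
$$\Pr\Big(\max_l|T(N_l)-b(N_l)|>C(\sqrt{kx}+x)/n\Big)\le Cne^{-x}.\tag{11}$$

*Change of measure.* The mutual information is the KL divergence of the coupling from $\mathbb P^n\otimes\mathbb Q^n$. By data processing, an event of probability $\eta$ under independence has probability at most $(J+\log2)/\log(1/\eta)$ under the coupling.

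Take $x=C(J+\log n)$ in (11), with $C$ large. Under the coupling, with probability at least $7/8$, the maximum in (11) is $O(\sqrt{kJ}/n+n^{-1/2})$. Here we used $J\le Ck$ and $k\log n=o(n)$. Combining this with (9), (10) and Chebyshev's inequality for the linear terms completes the proof. ∎

## IV. Other results and open questions

**Finite alphabets:** Let $\mathcal X$ have $k$ points, and allow all $K$-valued ratios and all $\mathbb Q$. For the KL divergence, (8) gives the lower bound $c\min(1,k/n)-Cn^{-1/2}$, with constants free of $k$. Theorem 1 applies with $H=k\log(C/\epsilon)$. Uniformly consistent estimation under unknown dependence is therefore possible if and only if $k=o(n)$. With independent samples, $k=o(n\log n)$ suffices [9], [11].

**What remains open:** Theorem 7 has a logarithmic gap for classes whose fat-shattering dimension is not of polynomial order. Its upper bound also uses a known dominating measure. That measure is unnecessary when nets of the same size exist in the supremum norm, as for $\mathcal M_1$, but we do not know whether it can be dropped in general. Theorem 8 does not cover small $J$ when $\alpha\le d/4$.
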